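# Multiscale gradient dynamics without convexity: strong convergence in Hilbert space and a sharp scale of Attouch–Czarnecki conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\dot z+\Phi'(z)+\beta(t)L^*Lz=0$ in Hilbert space. The potential $\Phi$ is analytic and possibly nonconvex, and its derivative is a compact perturbation of the duality map. The operator $L$ is linear and bounded, and $\beta\uparrow+\infty$ regularly, for instance like a power or a logarithm.

If $L$ has closed range, every bounded trajectory has finite length and converges strongly. For general $L$, the same holds if the penalized equilibrium equation has an expansion of order $n$ in $1/\beta$ and $\int^\infty\beta^{1-2n}<+\infty$. This integral condition is optimal for each $n$. For $n=1$ it is the condition of Attouch and Czarnecki.

For Allen–Cahn type equations in dimensions 2 and 3, we deduce convergence with $\beta(t)=t^a$, for every $a>0$, in domain decomposition along a smooth interior interface, in synchronization on the torus, and under forcing of size $1/\beta$.

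## 1. Setting

The following assumptions hold throughout.

- $V,H,Z$ are real Hilbert spaces, and $V\subset H\subset V'$ with dense continuous embeddings. The case $V=H$ is allowed. We write $\|\cdot\|$ for the norm of $V$, and $|\cdot|$ for the norms of $H$, $Z$ and $\mathbb R^d$.
- $\Phi(z)=\frac12\|z\|^2+K(z)$, where $K:V\to\mathbb R$ is real analytic and $K'$ maps bounded sets to relatively compact subsets of $V'$.
- $\Psi(z)=\frac12|Lz|^2$, where $L:V\to Z$ is linear and bounded. We put $C=\ker L$.
- $R:V\to\mathbb R$ is real analytic, and $R'$ is bounded on bounded sets.
- $\beta$ is positive, $C^1$, nondecreasing, and tends to $+\infty$. We put $\epsilon=1/\beta$.

A *trajectory* is a map $z\in W^{1,1}_{\rm loc}([t_0,\infty);V)$ that satisfies, almost everywhere,

$$(MAG)\qquad \dot z(t)+\Phi'(z(t))+\beta(t)L^*Lz(t)+\epsilon(t)R'(z(t))=0 .$$

For $R=0$ this is the penalized system of Attouch and Czarnecki [1, 2]. For $L=0$ it is their system with a vanishing control. The equilibria of the limit problem form the set

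$$S=\{z\in C:\ \langle\Phi'(z),w\rangle=0\ \text{ for all } w\in C\}.$$

**Question.** When $\Phi$ is not convex, does a bounded trajectory converge to one point of $S$?

### Example 1: domain decomposition

Let $\Omega$ be cut into $\Omega_1,\Omega_2$ by an interface $\Gamma$. Penalizing the jump across $\Gamma$ in the Allen–Cahn equation gives

$$\partial_tu_i-\Delta u_i+u_i^3-u_i=0\ \text{ in }\Omega_i,\qquad \partial_{\nu_1}u_1=-\partial_{\nu_2}u_2=\beta(t)(u_2-u_1)\ \text{ on }\Gamma .$$

### Example 2: synchronization

Two different reaction–diffusion equations are coupled with increasing strength:

$$\partial_tu_i-d_i\Delta u_i+\partial_uP_i(x,u_i)=\beta(t)(u_j-u_i),\qquad \{i,j\}=\{1,2\}.$$

In both examples the range of $L$ is not closed.

### Earlier work

For convex potentials, [1, 2] prove weak convergence under the growth condition $\dot\beta\le k\beta$ and a summability condition $(\mathcal H_1)$. See [3] for refinements. For our $\Psi$, with $L\ne0$, condition $(\mathcal H_1)$ says that $L$ has closed range and $\int^\infty1/\beta<+\infty$. Indeed, $\Psi^*$ is quadratic on $\operatorname{ran}L^*$ and infinite elsewhere, while the normal cone to $C$ is the closure of $\operatorname{ran}L^*$. The nonconvex case is one of the problems proposed at the end of [1].

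For autonomous analytic equations, convergence goes back to Łojasiewicz and, in infinite dimension, to Simon [12]. See also [4]. Huang and Takáč [9] and Chill and Jendoubi [5] allow a forcing term that decays fast enough. For a forcing $t^{-a}h$, their conditions require $a>1$. For discrete nonconvex penalty and smoothing methods in finite dimension, convergence was recently obtained for restricted ranges of power schedules [13, 14].

Two difficulties arise here. The perturbation need not be integrable in time, so it can move the trajectory along a continuum of equilibria. Also, when the range of $L$ is not closed, the penalty is a singular perturbation, and the reduced finite-dimensional energy need not be tame in $\beta$. Theorem 3 shows that this second difficulty can destroy convergence.

### Contents

Section 2 defines the order of an equilibrium, and Section 3 states the results. Sections 4 and 5 prove convergence, and Section 6 proves optimality. Section 7 treats the PDE's.

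We write $A\lesssim B$ if $A\le\text{const}\cdot B$ for large $t$, or for small $\epsilon$.

## 2. Multiscale features: the order of an equilibrium

Let $\bar z\in S$. A *convexifier* at $\bar z$ is a bounded linear map $Q:H\to\mathbb R^d$ such that $\Phi''(\bar z)+Q^*Q$ is coercive on $V$.

Convexifiers exist, with components in any space of $H$-continuous functionals that separates points. Indeed, $K''(\bar z)$ is compact, being the derivative of a compact map. So the set $\{\|u\|\le1:\langle K''(\bar z)u,u\rangle\le-\frac12\}$ is weakly compact and does not contain $0$. Cover it by finitely many sets $\{|\phi_l(u)|>1\}$, and take for $Q$ a large multiple of $(\phi_l)_l$.

For $\xi\in\mathbb R^d$, put

$$\Theta_{\xi,\epsilon}(z)=\Phi(z)+\epsilon R(z)+\tfrac12|Qz-\xi|^2 .$$

The Euler equation of $\Theta_{\xi,\epsilon}+\Psi/\epsilon$ is the system $\Theta'_{\xi,\epsilon}(z)+L^*p=0$, $Lz=\epsilon p$.

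**Definition.** The point $\bar z\in S$ has *order* $n\ge1$ if, for some convexifier $Q$, there is an analytic map $(\xi,\epsilon)\mapsto(\tilde z,\tilde p)\in V\times Z$, defined near $(Q\bar z,0)$, such that $\tilde z(Q\bar z,0)=\bar z$ and

$$\Theta'_{\xi,\epsilon}(\tilde z)+L^*\tilde p=0,\qquad \rho:=L\tilde z-\epsilon\tilde p=O(\epsilon^n). \tag{1}$$

Order 1 asks for Lagrange multipliers in $Z$ that depend analytically on the parameters. Higher order reflects additional smoothness of these multipliers.

**Closed range.** If $L$ has closed range, (1) can be solved with $\rho=0$. Replace $Z$ by $\operatorname{ran}L$. Then $\bar z$ has a multiplier, and the operator $\begin{pmatrix}\Phi''(\bar z)+Q^*Q&L^*\\ L&0\end{pmatrix}$ is an isomorphism. The analytic implicit function theorem applies.

**Regular schedules.** We call $\beta$ *regular* if one of the following holds.

- (a) $\beta$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$, and $\dot\beta=o(\beta)$.
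- (b) For some $a>0$, $\beta(t)=t^{a+o(1)}$ and $\dot\beta(t)\le t^{a-1+o(1)}$.

Class (a) contains $\log\log t$, $t^a(\log t)^b$ with $a>0$, and $e^{\sqrt t}$. Class (b) requires no definability and permits oscillating factors.

## 3. Strong convergence results

**Theorem 1.** Suppose that $\beta$ is regular and that one of the following holds.

- $L$ has closed range.
- For some $n\ge1$, every point of $S$ has order $n$, and
$$(\mathcal I_n)\qquad \int^{+\infty}\frac{dt}{\beta(t)^{2n-1}}<+\infty .$$

Then every trajectory that is bounded in $V$ has these properties:

- $\int^{+\infty}|\dot z(t)|\,dt<+\infty$;
- $z(t)$ converges strongly in $V$ to some $z_\infty\in S$;
- $\beta(t)\Psi(z(t))\to0$.

Under the original conditions of [1], regularity of $\beta$ is not needed.

**Theorem 2.** Suppose that $L$ has closed range, $\int^{+\infty}1/\beta<+\infty$, and $\dot\beta\le k\beta$ for some $k$. Then the conclusions of Theorem 1 hold.

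**Theorem 3.** Let $n\geq1$, and suppose that $(\mathcal I_n)$ fails. On $V=H=\mathbb R^2\times\ell^2$, with $R=0$, there are a quartic polynomial $\Phi$ and an operator $L$ as in Section 1 such that:

- every point of $S$ has order $n$;
- some bounded trajectory does not converge, even weakly.

If no order is required, such an example exists for every $\beta$.

### Interpretation of the conditions

For regular $\beta$, condition $(\mathcal I_n)$ is therefore necessary and sufficient for convergence in the class of all problems of order $n$. For $\beta=t^a$ it reads

$$a>1,\quad a>\tfrac13,\quad a>\tfrac15,\ \dots\qquad\text{for } n=1,2,3,\dots$$

When $\int^\infty 1/\beta=+\infty$, the penalty also takes part in selecting the limit. For $z\in S$, let $p(z)$ be the least-norm solution of $\Phi'(z)+L^*p=0$.

**Proposition 4.** In Theorem 1, suppose that $L$ has closed range or $n\ge2$, and that $\int^{+\infty}1/\beta=+\infty$. Suppose that near $z_\infty$ the set $S$ is a smooth manifold, whose tangent space at $z_\infty$ is the kernel of the Hessian of $\Phi|_C$. Then $z_\infty$ is a critical point of $R-\frac12|p|^2$ on $S$.

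## 4. A Łojasiewicz inequality for moving levels

"Definable" refers to $\mathbb R_{\rm an,exp}$, and "subanalytic" means globally subanalytic. Both structures are o-minimal. We use the monotonicity theorem, definable choice, $C^1$ cell decomposition, finiteness of the set of critical values, and Puiseux expansions of subanalytic functions of one variable [8].

Statements are made for $0<\epsilon<\epsilon_1$, and $\epsilon_1$ may be decreased finitely many times. The symbol $\nabla$ never includes the derivative in $\epsilon$.

Lemma 5 is close to the speed bound of Daniilidis and Drusvyatskiy [7]. Lemma 6 uses the talweg method of Kurdyka [10] and of D'Acunto and Kurdyka [6].

**Lemma 5.** Let $h(Y,\epsilon)$ be bounded, $C^1$ and definable on a bounded open subset of $\mathbb R^k\times(0,\epsilon_1)$. There is a continuous integrable function $\omega\ge0$ such that

$$|\partial_\epsilon h|\le\omega(\epsilon)(1+|\nabla h|),\qquad\text{and}\qquad |\partial_\epsilon h|\le\omega(\epsilon)|\nabla h|\ \text{ on }\{h=0\}.$$

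If $h$ is subanalytic, one can take $\omega=\epsilon^{\gamma-1}$ for any small enough $\gamma>0$.

*Proof.* Let $\omega_0(\epsilon)\in[0,\infty]$ be the supremum of $|\partial_\epsilon h|/(1+|\nabla h|)$ on the fibre over $\epsilon$, and put $\theta=\min(\omega_0/2,1/\epsilon)$. We may assume that $\theta>0$ near $0$.

Choose a definable curve $Y(\epsilon)$ on which the quotient is at least $\theta$. Near $0$, its coordinates and the function $\eta(\epsilon)=h(Y(\epsilon),\epsilon)$ are $C^1$, monotone and bounded. Since $\partial_\epsilon h=\eta'-\langle\nabla h,Y'\rangle$, we have $\theta\le|\eta'|+|Y'|$. Thus $\theta$ is integrable. By o-minimality $\theta<1/\epsilon$ near $0$, and so $\omega_0=2\theta$ there.

For the second inequality, use the quotient $|\partial_\epsilon h|/|\nabla h|$ on $\{h=0\}$, with $0/0=0$. Now $\eta=0$, so $\theta\le|Y'|$. The last assertion follows from the Puiseux expansion of $\omega_0$. ∎

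We need the following consequence. Let $h(s,\epsilon)$ be bounded and definable, with $s$ in a bounded open interval. Suppose that it is $\lambda(\epsilon)$-Lipschitz in $s$, with $\lambda$ definable. Then, for small $\epsilon<\epsilon'$,

$$|h(s,\epsilon')-h(s,\epsilon)|\le\int_\epsilon^{\epsilon'}\omega\,(1+\lambda). \tag{2}$$

Indeed, $h$ is $C^1$ off finitely many graphs over the $\epsilon$-axis, and the Lipschitz bound makes it continuous across them. For all but finitely many $s$, the line $\{s\}\times(0,\epsilon_1)$ meets these graphs in finitely many points. Integrate Lemma 5 along such lines, and extend by continuity.

**Lemma 6.** Let $U\subset\mathbb R^k$ be an open ball. Let $f(Y,\epsilon)$ be bounded, $C^1$ and subanalytic for $Y$ in a neighbourhood of $\overline U$, and fix $\Lambda>\sup|f|$.

There are finitely many subanalytic $C^1$ functions $c_i(\epsilon)$ and a bounded subanalytic function $\varphi(r,\epsilon)$, $|r|\le\Lambda$, with the following properties. The function $\varphi$ is continuous and strictly increasing in $r$. Off the graphs $r=c_i(\epsilon)$, it is $C^1$ and $\varphi_r\ge1$. For small enough $\gamma>0$, $Y\in U$ and $r=f(Y,\epsilon)$,

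$$\varphi_r|\nabla f|\ge1,\qquad |\varphi_r\,\partial_\epsilon f+\varphi_\epsilon|\le2\epsilon^{\gamma-1}\varphi_r|\nabla f|\qquad\text{off the graphs}, \tag{3}$$

$$|\partial_\epsilon f-c_i'|\le\epsilon^{\gamma-1}|\nabla f|\qquad\text{if } r=c_i(\epsilon). \tag{4}$$

If $f$ does not depend on $\epsilon$, one can take $\gamma=1$.

*Proof.* Put
$$m(r,\epsilon)=\min\big(1,\inf\{|\nabla f(Y,\epsilon)|:Y\in U,\ f(Y,\epsilon)=r\}\big).$$
The zeros of $m(\cdot,\epsilon)$ are critical values, so they are finite in number. Where $0<m<1$, choose a subanalytic $Y(r,\epsilon)\in U$ with $f=r$ and $|\nabla f|\le2m$. Elsewhere put $Y=0$.

Cell decomposition gives graphs $c_i$ such that, on each band between them:

- $Y$ is $C^1$;
- each coordinate of $\partial_rY$ has constant sign;
- either $m=1$ throughout, or $0<m<1$ throughout.

Define
$$\varphi(r,\epsilon)=\int_{-\Lambda}^r\Big(1+2\sum_j|\partial_rY_j|\Big).$$
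This is a finite sum of increments of $r$ and of the $\pm 2Y_j$, with one-sided limits at the graphs. Hence it is bounded and subanalytic. It is $C^1$ on each band once $\epsilon_1$ is small.

Where $m<1$, we have $1=\langle\nabla f,\partial_rY\rangle\le2m|\partial_rY|$. So $m\varphi_r\ge1$ on every band, which gives the first inequality of (3). Lemma 5 applied to $\varphi(f,\epsilon)$ gives the second. Applied to $f-c_i$, it gives (4).

If $f$ does not depend on $\epsilon$, make all choices independent of $\epsilon$. The left sides of these last two inequalities then vanish. ∎

**Lemma 7.** Let $f,U,\gamma$ be as in Lemma 6. Let $\delta(t)=\Delta(\epsilon(t))$, where $\Delta$ is positive and definable, and assume that

$$\int^\infty\delta<\infty,\qquad \epsilon^{\gamma-1}|\dot\epsilon|\lesssim\delta .$$

Let $\mathcal E$ be locally absolutely continuous and $v\ge0$ measurable. Suppose that for almost every large $t$ there is $Y\in U$ such that, at $(Y,\epsilon(t))$,

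$$\mathcal E=f,\qquad|\nabla f|\lesssim v+\delta,\qquad \dot{\mathcal E}-\dot\epsilon\,\partial_\epsilon f\le-\tfrac12v^2+O(\delta^2). \tag{5}$$

Then $\int^\infty v<\infty$.

*Proof.* Truncate the slope of $\varphi$ by setting
$$W(r,\epsilon)=\int_{-\Lambda}^r\min\big(\varphi_r,1/\Delta(\epsilon)\big).$$
We have $0\le W\le\varphi$. The function $W$ is definable, because it is a finite sum of increments of $\varphi$ and of $r/\Delta$. By (2) it is locally Lipschitz. Hence $\mathcal W(t)=W(\mathcal E(t),\epsilon(t))$ is bounded and locally absolutely continuous.

Write $W(r,\epsilon)=\widehat W(\varphi(r,\epsilon),\epsilon)$. The definable function $\widehat W(s,\epsilon)$ is 1-Lipschitz in $s$. Extend it by a constant in $s$ to a fixed bounded interval. Then (2) holds for $\widehat W$ with $\lambda=1$ and some integrable $\omega$.

*Times at which $(\mathcal E,\epsilon)$ is off the graphs.* Put $\mu=\min(\varphi_r,1/\delta)$. At such a point $\partial_s\widehat W=\mu/\varphi_r$. By (2), (3) and (5), almost everywhere on this set of times,

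$$\dot{\mathcal W}\le\frac{\mu}{\varphi_r}\big(\varphi_r\dot{\mathcal E}+\varphi_\epsilon\dot\epsilon\big)+2\omega|\dot\epsilon|
\le\mu\Big(-\tfrac14(v+\delta)^2+O(\delta^2)\Big)+2\omega|\dot\epsilon| .$$

Also $1/(v+\delta)\lesssim\mu\le1/\delta$, by (3) and (5). Therefore, for some $c>0$,

$$\dot{\mathcal W}+cv\le O(\delta)+2\omega(\epsilon)|\dot\epsilon| .$$

*Times at which $\mathcal E=c_i(\epsilon)$.* Almost everywhere on this set, $\dot{\mathcal E}=c_i'\dot\epsilon$. Then (4) and (5) give $v^2\lesssim\delta(v+\delta)$, so $v\lesssim\delta$. Also $\dot{\mathcal W}=w_i'(\epsilon)\dot\epsilon$ almost everywhere on this set, where $w_i(\epsilon)=W(c_i(\epsilon),\epsilon)$ is bounded, and is $C^1$ and monotone near $0$.

Since $\epsilon(t)$ is monotone, $\dot{\mathcal W}+cv$ has an integrable majorant in both cases. The conclusion follows because $\mathcal W$ is bounded. ∎

## 5. Proofs of the convergence results

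### Proof of Theorem 1

Put $\tau=\epsilon^{2n-1}$ in the second case of the theorem, and $\tau=0$ in the closed range case. Set

$$E=\Phi(z)+\epsilon R(z)+\beta\Psi(z),\qquad v=|\dot z|,\qquad D=R(z)-\tfrac12|\beta Lz|^2 .$$

Then
$$\dot E=-v^2+\dot\epsilon D. \tag{6}$$
We only consider times at which $(MAG)$ holds.

**Step 1. Energy bound and compactness.** Testing $(MAG)$ with $z$ gives $\beta|Lz|^2\lesssim1+v$. Since $\dot\beta\lesssim\beta$, we obtain $E\lesssim1+v$ and $\dot E\le-v^2+O(1+v)$. Thus $E$ decreases whenever it is large. It follows that $E$ and $\beta|Lz|^2$ are bounded.

Let $J:V\to V'$ be the duality map, and $P_C$ the orthogonal projection of $V$ onto $C$. We have

$$z=-(J+\beta L^*L)^{-1}\big(\dot z+K'(z)+\epsilon R'(z)\big).$$

By the spectral theorem, the contractions $(J+\beta L^*L)^{-1}$ converge pointwise to $P_CJ^{-1}$. The set $S$ is the fixed point set of the compact map $-P_CJ^{-1}K'$.

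Let $\Sigma$ be the intersection of $S$ with a closed ball containing the trajectory. Then $\Sigma$ is compact, and:

$$\text{if } t_j\to\infty \text{ and } v(t_j)\to0,\ \text{ a subsequence of } z(t_j)\text{ converges in } V \text{ to a point of }\Sigma. \tag{7}$$

**Step 2. The reduced energy and its analytic approximation.** Fix $\bar z\in\Sigma$, with $Q,\tilde z,\tilde p$ as in (1). Choose an open ball $\mathcal B$ around $\bar z$ such that, for small $\epsilon$, the function $\Theta=\Theta_{\xi,\epsilon}$ is $c$-strongly convex on $\overline{\mathcal B}$, and $\Phi,R$ have bounded derivatives up to order three there.

For $\xi$ near $Q\bar z$, define

$$g(\xi,\epsilon)=\min_{\overline{\mathcal B}}\big(\Theta+\Psi/\epsilon\big),\qquad 
f(\xi,\epsilon)=\Theta(\tilde z)+\langle\tilde p,L\tilde z\rangle-\tfrac\epsilon2|\tilde p|^2 .$$

The function $f$ is analytic near $(Q\bar z,0)$. We claim that, for some $\eta>0$ and $|\xi-Q\bar z|<2\eta$,

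$$|g-f|+|\nabla(g-f)|\lesssim\tau . \tag{8}$$

Let $z_\xi$ be the minimizer. Put $p_\xi=Lz_\xi/\epsilon$, $w=z_\xi-\tilde z$ and $q=p_\xi-\tilde p$, so that $Lw=\epsilon q-\rho$. Test the optimality condition of $z_\xi$ with $\tilde z$, and subtract (1). This gives $c\|w\|^2+\epsilon|q|^2\le\langle q,\rho\rangle$. Hence

$$|q|\le|\rho|/\epsilon,\qquad \|w\|^2+\epsilon|q|^2\lesssim\tau .$$

In particular $p_\xi$ is bounded and $z_\xi\in\mathcal B$. By the implicit function theorem, $g$ is $C^1$ for $\epsilon>0$, with bounded derivatives

$$\nabla g=\xi-Qz_\xi,\qquad \partial_\epsilon g=R(z_\xi)-\tfrac12|p_\xi|^2 .$$

Moreover,
$$g-f=\Theta(z_\xi)-\Theta(\tilde z)-\langle\Theta'(\tilde z),w\rangle+\tfrac\epsilon2|q|^2=O(\tau).$$

For the gradient we use a duality argument of Aubin–Nitsche type. Let $z',p',\rho'$ be the derivatives of $\tilde z,\tilde p,\rho$ in a unit direction $h\in\mathbb R^d$. Since $\rho$ is analytic, $\rho'=O(\epsilon^n)$, and $\rho'=0$ in the closed range case. With $A=\Theta''(\tilde z)$, we have

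$$Az'+L^*p'=Q^*h,\qquad Lz'=\epsilon p'+\rho',\qquad Aw+L^*q=O(\|w\|^2).$$

By symmetry of $A$,

$$\langle h,Qw\rangle=-\langle q,Lz'\rangle+\langle p',Lw\rangle+O(\tau)=-\langle q,\rho'\rangle-\langle p',\rho\rangle+O(\tau).$$

On the other hand, (1) gives $\langle\nabla f,h\rangle=\langle\xi-Q\tilde z,h\rangle+\langle p',\rho\rangle$. Therefore
$$\langle\nabla(g-f),h\rangle=\langle q,\rho'\rangle+O(\tau)=O(\tau),$$
which proves (8).

**Step 3. Comparison with the trajectory.** Suppose that $z=z(t)\in\mathcal B$ and that $\xi=Qz$ satisfies $|\xi-Q\bar z|<2\eta$. At $z$, the function $\Theta+\beta\Psi$ has value $E$ and derivative $-\dot z$. With $e=z-z_\xi$, strong convexity gives

$$c\|e\|^2+\beta|Le|^2\le-\langle\dot z,e\rangle,\qquad 0\le E-g\le-\langle\dot z,e\rangle .$$

Thus $\|e\|+\sqrt\beta\,|Le|\lesssim v$. Since $\nabla g=Qe$ and $\beta Lz=p_\xi+\beta Le$, we obtain

$$|E-g|\lesssim v^2,\qquad|\nabla g|\lesssim v,\qquad|D-\partial_\epsilon g|\lesssim\sqrt\beta\,v+\beta v^2 . \tag{9}$$

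**Step 4. Gluing.** The trajectory might leave $\mathcal B$ and return infinitely often, so we need (8) and (9) globally.

Cover the compact set $\Sigma\setminus\mathcal B$ by finitely many sets $\{|(a,z-\bar z)_H|>1\}$, with $a\in H$. Let $\Pi$ be the linear map whose components are these functionals and $Q/\eta$. Every $z\in\Sigma$ with $|\Pi(z-\bar z)|\le1$ then lies in $\mathcal B$. We regard $f$ and $g$ as functions of the Euclidean variable $\Pi(z-\bar z)$, on the ball of radius 2.

Cover $\Sigma$ by finitely many sets $\{|\Pi_i(z-\bar z_i)|<\frac12\}$. Put $X_i(t)=\Pi_i(z(t)-\bar z_i)$ and $X=(X_i)_i$. The curve $X$ is bounded, and $|\dot X|\lesssim v$. By (7), there is $v_0>0$ such that, when $t$ is large and $v(t)\le v_0$:

- $|X_i(t)|<\frac12$ for some $i$;
- $z(t)\in\mathcal B_i$ for every $i$ with $|X_i(t)|\le1$.

Choose semialgebraic $C^1$ cutoffs $\theta_i(X_i)\in[0,1]$, equal to 1 for $|X_i|\le\frac12$ and to 0 for $|X_i|\ge1$. From now on, put

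$$\chi_i=\theta_i\prod_{j<i}(1-\theta_j),\qquad f=\sum_i\chi_if_i,\qquad g=\sum_i\chi_ig_i .$$

Both $f$ and $g$ are $C^1$ in $(X,\epsilon)$ and are bounded together with their first derivatives. They satisfy (8), and $f$ is subanalytic.

The estimates (9) now hold at $(X(t),\epsilon(t))$ for all large $t$. If $v\le v_0$, then $\sum\chi_i=1$ near $X(t)$, and (9) follows from Step 3 and the identity
$$\nabla g=\sum_i\chi_i\nabla g_i+\sum_i(g_i-E)\nabla\chi_i .$$
If $v>v_0$, then (9) follows from the boundedness of $E$ and from $|D|\lesssim\beta$.

**Step 5. Finite length.** We remove the part of the energy that need not be subanalytic, by setting

$$\mathcal E=E-(g-f)(X,\epsilon).$$

Define $\hat f(X,a,b,\epsilon)=f(X,\epsilon)+a^2-b^2$ and
$$Y=\Big(X,\sqrt{(E-g)_+},\sqrt{(E-g)_-}\Big).$$
Then $Y$ is bounded, $\mathcal E=\hat f(Y,\epsilon)$, and $|\nabla\hat f(Y,\epsilon)|\lesssim v+\tau$. By (6), (8) and (9),

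$$\begin{aligned}\dot{\mathcal E}-\dot\epsilon\,\partial_\epsilon\hat f&=-v^2+\dot\epsilon(D-\partial_\epsilon g)-\langle\nabla(g-f),\dot X\rangle\\
&\le-v^2+O\Big(\epsilon^{-1/2}|\dot\epsilon|\,v+\tfrac{\dot\beta}{\beta}v^2+\tau v\Big).\end{aligned} \tag{10}$$

Take $\gamma\le\frac12$ as in Lemma 6 for $\hat f$. We choose a positive definable function $\Delta_0$ according to the class of $\beta$.

- In class (a), define it by $\Delta_0(\epsilon(t))=\epsilon^{\gamma-1}|\dot\epsilon|$.
- In class (b), put $\Delta_0(\epsilon)=\epsilon^{1/a+\gamma/2}$.

In both cases $\Delta_0(\epsilon(t))$ is integrable and eventually dominates $\epsilon^{\gamma-1}|\dot\epsilon|$, and $\dot\beta=o(\beta)$.

The function $\delta=\Delta_0(\epsilon)+\tau$ is integrable by hypothesis, and (10) yields (5). Lemma 7 gives $\int^\infty v<\infty$.

**Step 6. Strong convergence.** The trajectory converges in $H$, and weakly in $V$, to some $z_\infty$. Choose $t_j\to\infty$ with $v(t_j)\to0$. By (7), $z_\infty\in S$ and $z(t_j)\to z_\infty$ in $V$. Testing $(MAG)$ with $z-z_\infty$ shows that $\beta|Lz|^2\to0$ along $(t_j)$. Hence $E(t_j)\to\Phi(z_\infty)$.

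By (6), (9) and the inequality $\sqrt\beta\,v\le1+\beta v^2$, we have $\dot E\le O(|\dot\epsilon|)$. So $E(t)$ converges, necessarily to $\Phi(z_\infty)$.

Since $K'$ is compact, the mean value formula shows that $K$ is weakly sequentially continuous. Therefore $\|z\|^2+\beta|Lz|^2\to\|z_\infty\|^2$. Together with weak convergence, this proves the last two assertions. ∎

### Proof of Theorem 2

Steps 1–4 used only $\dot\beta\lesssim\beta$. They apply here, with $g=f$.

The operator $L^*$ is now bounded below on $\operatorname{ran}L$. So $(MAG)$ gives $\beta|Lz|\lesssim1+v$. In Step 3, the identity $\beta L^*Le=-\dot z-\Theta'(z)+\Theta'(z_\xi)$ gives $\beta|Le|\lesssim v$. The last estimate of (9) thus improves to
$$|D-\partial_\epsilon g|\lesssim v+v^2 .$$

Replace $f$ by $f(\cdot,0)$. Then (8) holds with $\tau=\epsilon$, and Lemma 6 allows $\gamma=1$. Since $|\dot\epsilon|\le k\epsilon$, the first line of (10) gives (5) with the integrable function $\delta=\epsilon$. Lemma 7 gives finite length. Again $\dot E\le O(|\dot\epsilon|)$, so Step 6 applies. ∎

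### Proof of Proposition 4

Apply Steps 2 and 3 at $\bar z=z_\infty$, and expand $f=f_0+\epsilon f_1+O(\epsilon^2)$. At $\epsilon=0$,
$$\nabla f_0=\xi-Q\tilde z,\qquad f_1=R(\tilde z)-\tfrac12|\tilde p|^2 .$$
Since $\rho=O(\epsilon^2)$, we have $\tilde p(\xi,0)\in\operatorname{ran}L$. Thus $\tilde p(\xi,0)$ is the least-norm multiplier.

By strong convexity, $Q$ maps $S$ locally onto the critical set of $f_0$, with inverse $\tilde z(\cdot,0)$. Suppose that $\nabla^2f_0(Qz_\infty)h=0$. Then $h=Qz'$, and differentiating (1) shows that $z'$ lies in the kernel of the Hessian of $\Phi|_C$. So $f_0$ is a Morse–Bott function near $Qz_\infty$.

By the Morse–Bott lemma, each tangent vector to its critical manifold at $Qz_\infty$ extends to a smooth field $h$ with $\langle\nabla f_0,h\rangle\equiv0$. From (8) and (9),
$$\epsilon\,|\langle\nabla f_1,h\rangle(Qz(t))|\lesssim v+\epsilon^2 .$$
Since $v$ is integrable and $\epsilon$ is not, $\langle\nabla f_1,h\rangle$ vanishes at $Qz_\infty$. ∎

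## 6. Optimality of the conditions: proof of Theorem 3

We construct a circle of equilibria on which the penalty produces a force of size almost $\epsilon^N$, where $N=2n-1$. The direction of this force keeps changing. We identify $\mathbb R^2$ with $\mathbb C$.

**The force.** Put $\chi(s)=\prod_{l=1}^N(1+s/l)^{-1}$. By partial fractions,
$$s^N\chi(s)=\sum_{l=1}^Nc_l\frac{s}{s+l}$$
for some real $c_l$. Let $\zeta_0=0$, and for $j\ge1$ let $\zeta_j=(\mathrm i/2)^j$ and $\mu_j=\zeta_j-\zeta_{j-1}$. Then $\sum|\mu_j|\le2$.

Start from a small $\lambda_1>0$. Given $\lambda_j$, choose successively:

- $s_j\ge j$ such that $\chi(\epsilon(t)/\lambda_j)\ge1-4^{-j}$ for $t\ge s_j$;
- $I_j=[s_j,t_j]$ such that $\int_{I_j}\epsilon^N=2^j$, which is possible because $(\mathcal I_n)$ fails;
- $\lambda_{j+1}<\lambda_j$ such that $\chi(\epsilon/\lambda_{j+1})\le4^{-j}$ on $I_j$.

The function $\sigma=\epsilon^N\sum_j\mu_j\chi(\epsilon/\lambda_j)$ satisfies $|\sigma\epsilon^{-N}-\zeta_j|\le2\cdot4^{-j}$ on $I_j$. Hence

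$$\int_{I_j}\sigma\,dt=\mathrm i^j+o(1),\qquad\int_{I_j}|\sigma|\,dt\le2 . \tag{11}$$

**The problem.** For $k=(j,l)$, put $\ell_k=l\lambda_j$, and choose $b_k\in\mathbb C$ with $b_k^2=2\mu_jc_l\lambda_j^N$. Then $\sum|b_k|$ and $\sum|b_k|^2\ell_k^{-N}$ are finite. If $\lambda_1$ is small, $\sum|b_k|^2\le\frac18$.

Define $B:\mathbb C\to\ell^2$ by $(Bx)_k=\operatorname{Re}(\bar b_kx)$, and let $T=\operatorname{diag}(\sqrt{\ell_k})$. Set

$$\Phi(x,y)=\tfrac14(|x|^2-1)^2+\tfrac12|y|^2-\langle Bx,y\rangle,\qquad L(x,y)=Ty .$$

The map $K'$ is polynomial and takes its values in a finite-dimensional space. So the assumptions of Section 1 hold.

**Order $n$.** The map $Q(x,y)=2x$ is a convexifier, and $T^{-N}B$ is bounded. Put

$$\tilde p=\sum_{j=0}^{n-1}(-\epsilon)^jT^{-2j-1}Bx,\qquad\tilde y=Bx-T\tilde p .$$

The $y$-component of (1) holds, and $T\tilde y-\epsilon\tilde p=(-\epsilon)^nT^{-N}Bx$. The $x$-component is $(|x|^2+3)x-B^*\tilde y=2\xi$. Since $\tilde y=0$ at $\epsilon=0$, the implicit function theorem solves this equation analytically near every point of $S$.

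**The trajectory.** The system is

$$\dot x=(1-|x|^2)x+B^*y,\qquad\dot y=-(I+\beta T^2)y+Bx .$$

The region $\{\frac12\le|x|\le2,\ |y|\le2\|B\|\}$ is invariant, because $|B^*y|\le\frac14$ there. We start at $(1,0)$.

Let $G=(I+\beta T^2)^{-1}$. Its entries $G_k=\epsilon/(\epsilon+\ell_k)$ decrease to $0$. Hence $\|GB\|\to0$, and $\|\dot GB\|\le\sum|b_k||\dot G_k|$ is integrable. By the choice of $b_k$,

$$B^*GBx=\kappa x+\sigma\bar x,\qquad\text{where }\ \kappa=\tfrac12\sum_k G_k|b_k|^2\downarrow0 .$$

Put $e=y-GBx$ and $r=|x|^2-1-\kappa$. Then $\dot x=-rx+\sigma\bar x+B^*e$, and

$$\tfrac{d}{dt}|e|\le-|e|+\|GB\|\,|\dot x|+2\|\dot GB\|,\qquad
\tfrac{d}{dt}|r|\le-\tfrac12|r|+8|\sigma|+4|e|+|\dot\kappa| .$$

The function $w=|r|+8|e|$ satisfies $|\dot x|\le2w+2|\sigma|$. For large $t$ we therefore have $\dot w\le-\frac14w+9|\sigma|+\psi$, with $\psi$ integrable. It follows that $w\to0$. By (11), the integrals $\int_{I_j}w$ and $\int_{I_j}|\dot x|$ are bounded. The inequality for $|e|$ then gives $\int_{I_j}|e|\to0$.

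A continuous argument $\vartheta$ of $x$ satisfies $\dot\vartheta=\operatorname{Im}(\sigma \mathrm e^{-2\mathrm i\vartheta})+O(|e|)$. If $x$ converged, then $\vartheta$ would converge to some $\vartheta_\infty$, and (11) would give

$$\vartheta(t_j)-\vartheta(s_j)=\operatorname{Im}\big(\mathrm i^j\mathrm e^{-2\mathrm i\vartheta_\infty}\big)+o(1).$$

The left side tends to $0$, and the right side does not. So $x$ does not converge.

**Arbitrary $\beta$.** Repeat the construction with $N=0$, $\chi(s)=1/(1+s)$, $\ell_j=\lambda_j$ and $b_j^2=-\mu_j/16$. Since $\sum\mu_j=0$, the coefficient of $\bar x$ in $B^*GBx$ is $\sigma/32$. The proof of nonconvergence is unchanged. ∎

## 7. Domain decomposition and coupled PDE's

The space dimension is 2 or 3. Let $P(x,u)$, $P_1(x,u)$, $P_2(x,u)$ be polynomials of degree 4 in $u$. Their coefficients are smooth on the closure of the domain, and their leading coefficients are positive there. We consider three problems.

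**(D) Domain decomposition.** The domain $\Omega$ is bounded, and is smooth or convex. It is cut into two Lipschitz domains $\Omega_1,\Omega_2$ by an interface $\Gamma$. We take

$$V=\{u\in H^1(\Omega_1)\times H^1(\Omega_2):u=0\text{ on }\partial\Omega\},\qquad Lu=[u]=u_1-u_2\in L^2(\Gamma),$$

$$\Phi(u)=\sum_i\int_{\Omega_i}\tfrac12|\nabla u_i|^2+P(x,u_i),\qquad R=0 .$$

The choice $H=L^2(\Omega)$ gives the parabolic system of Example 1. The choice $H=V$, with any equivalent scalar product, gives a semilinear version of the system in [1].

**(S) Synchronization.** On the flat torus we take $V=(H^1)^2$, $H=(L^2)^2$, $Lu=u_1-u_2\in L^2$, $R=0$, and
$$\Phi(u)=\sum_i\int\tfrac{d_i}2|\nabla u_i|^2+P_i(x,u_i),\qquad d_i>0 .$$

**(F) Slow forcing.** On a bounded domain we take $V=H_0^1$, $H=L^2$, $L=0$, $\Phi(u)=\int\frac12|\nabla u|^2+P(x,u)$ and $R(u)=-\int hu$, with $h\in L^2$. The equation is
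$$\partial_tu-\Delta u+\partial_uP(x,u)=h(x)/\beta(t).$$

**Theorem 8.** Let $\beta$ be regular. Every trajectory has finite length in $H$ and converges strongly in $V$ to a point of $S$ in each of the following cases:

1. Problem (D), if $\int^\infty1/\beta<\infty$.
2. Problem (D) with $\Omega$ and $\Omega_1\Subset\Omega$ smooth, if $\int^\infty\beta^{-N}<\infty$ for some $N$.
3. Problem (S), if $\int^\infty\beta^{-N}<\infty$ for some $N$.
4. Problem (F), with no further condition.

Cases 2–4 include $\beta=t^a$ for every $a>0$. To check the order of the equilibria, we use a criterion that tolerates a loss of derivatives.

**Lemma 9.** Let $Z=Z_0\supset Z_1\supset\dots\supset Z_n$ be continuously embedded Banach spaces, and let $Q$ be a convexifier at $\bar z\in S$. Suppose that the problem
$$\Theta'_{\xi,\epsilon}(\mathsf z)+L^*\mathsf p=0,\qquad L\mathsf z=r$$
has a solution $(\mathsf z,\mathsf p)(\xi,\epsilon,r)$ with $\mathsf z(Q\bar z,0,0)=\bar z$. Suppose that this solution is analytic near $(Q\bar z,0,0)$ from $\mathbb R^{d+1}\times Z_j$ to $V\times Z_{j-1}$, for $1\le j\le n$. Then $\bar z$ has order $n$.

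*Proof.* Put $r_0=0$ and $r_{j+1}=\epsilon\,\mathsf p(\xi,\epsilon,r_j)$. By induction, $r_j$ is analytic in $(\xi,\epsilon)$ with values in $Z_{n-j}$, and $r_j-r_{j-1}=O(\epsilon^j)$ in that space. The pair $(\mathsf z,\mathsf p)(\xi,\epsilon,r_{n-1})$ satisfies (1), with $\rho=r_{n-1}-r_n$. ∎

*Proof of Theorem 8.* We give $V$ the $H^1$ norm, with weights $d_i$ on the gradients in (S). By the embedding $H^1\subset L^6$, $K$ is a continuous polynomial, and $K'$ maps bounded sets to bounded subsets of $L^2$. These are relatively compact in $V'$. So the assumptions of Section 1 hold.

*Boundedness.* The polynomials satisfy $P\ge\frac12u^2-O(1)$ and $u\,\partial_uP\ge2P-O(1)$. When $E$ is large, the first inequality gives $\|z\|^2+\beta|Lz|^2\lesssim E$. Testing $(MAG)$ with $z$ and using the second gives $E\lesssim v\|z\|$. Hence $E\lesssim v^2$, and (6) yields $\dot E\le-v^2+o(E)<0$ for large $t$. Every trajectory is therefore bounded.

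Case 4 now follows from the closed range part of Theorem 1. In the other cases, we choose convexifiers whose components are integrals against smooth functions.

*Case 1.* Here $C=H^1_0(\Omega)$, and $S\subset H^2(\Omega)$. Consider the polynomial map
$$\mathcal N_\xi(u)=-\Delta u+\partial_uP(x,u)+Q^*(Qu-\xi)$$
from $H^2\cap H_0^1$ to $L^2$. Its derivative at $\bar z\in S$ is a compact perturbation of an isomorphism, and it is injective by coercivity. So $\mathcal N_\xi(u)=0$ has an analytic solution $\tilde z(\xi)$.

Let $\nu$ be the outer normal of $\Omega_1$. By Green's formula, (1) holds with $n=1$ and $\tilde p=-\partial_\nu\tilde z\in L^2(\Gamma)$.

*Case 2.* The points of $S$ are smooth, by elliptic regularity. Put $\mathcal H^k=H^k(\Omega_1)\times H^k(\Omega_2)$, which is an algebra for $k\ge2$. By the regularity theory of transmission problems [11, Chapter 4], the map $u\mapsto(-\Delta u,[u],[\partial_\nu u])$ is an isomorphism

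$$\mathcal H^k\cap V\longrightarrow\mathcal H^{k-2}\times H^{k-1/2}(\Gamma)\times H^{k-3/2}(\Gamma).$$

The derivative of $u\mapsto(\mathcal N_\xi(u),[u],[\partial_\nu u])$ at $\bar z$ is a compact perturbation of this isomorphism, and it is injective by coercivity. Hence the equation $(\mathcal N_\xi(u),[u],[\partial_\nu u])=(0,r,0)$ has an analytic local solution. By local uniqueness, the solution does not depend on $k$.

Lemma 9 applies for every $n$, with $\mathsf p=-\partial_\nu u$ and $Z_j=H^{j+1/2}(\Gamma)$ for $j\ge1$.

*Case 3.* Again the points of $S$ are smooth. In the problem of Lemma 9, substitute $u_1=u_2+r$ and add the two Euler equations. This eliminates $\mathsf p$ and leaves an equation for $u_2$ with principal part $-(d_1+d_2)\Delta$.

Its linearization $H^{2j}\to H^{2j-2}$ has index zero and is injective by coercivity. So $u_2\in H^{2j}$ depends analytically on $\xi$ and on $r\in H^{2j}$. The first Euler equation then gives $\mathsf p\in H^{2j-2}$. Lemma 9 applies for every $n$, with $Z_j=H^{2j}$.

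Theorem 1 concludes the proof, with $n=1$ in case 1 and $2n-1\ge N$ in cases 2 and 3. ∎

## 8. Perspectives

- Theorem 3 proves optimality in the abstract class. We do not know whether a rough interface can produce nonconvergence in problem (D) itself.
- An interface that meets $\partial\Omega$ creates corner singularities. Expansions in fractional powers of $1/\beta$ might improve case 1 of Theorem 8.
- Nonquadratic penalties, second-order systems and the alternating algorithms of [1] are not covered here.
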